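# Mixed equilibrium problems and right Bregman projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid scheme of Yao, Noor, Zainab and Liou solves an auxiliary equilibrium problem built on a strongly convex kernel $K$ and then forms ordinary convex combinations. Its convergence theorem assumes that the auxiliary resolvent is firmly nonexpansive. We ask what the scheme, with no fixed point constraint, computes without this assumption. Suppose first that its drift is a multiple of the identity plus a constant, and that its relaxation step is absent or satisfies a convexity condition. If the Bregman distance $D(v,\cdot)$ from the effective anchor $v$ is strongly convex, the iterates converge strongly to the *right* Bregman projection of $v$ onto the solution set. In $\mathbb R^N$, for any kernel with locally Lipschitz Hessian, they converge for almost every anchor. For every other drift and $N\ge3$, there are smooth kernels arbitrarily close to the Euclidean one for which, with small steps and on open sets of anchors and starting points, the iterates circle forever.

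*Keywords:* Mixed equilibrium problem; Auxiliary principle; Halpern iteration; Right Bregman projection; Generic convergence

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] contains convex minimization, monotone variational inequalities and saddle point problems. Its solution is often not unique, so one wants to know which solution an algorithm selects.

Let $H$ be a real Hilbert space, $\Theta:H\times H\to\mathbb R$ a bifunction and $\varphi:H\to\mathbb R$ a convex function. We write $\Omega$ for the set of solutions $x$ of the mixed equilibrium problem
$$\text{MEP:}\qquad \Theta(x,z)+\varphi(z)-\varphi(x)\ge0,\quad\forall z\in H.$$
Given $r>0$ and a strongly convex function $K$, let $y=S_rx$ solve the auxiliary problem
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\quad\forall z\in H.\tag{1}$$
Following Ceng and Yao [2], Yao, Noor, Zainab and Liou [3, Corollary 3.1] studied the scheme
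$$x_{n+1}=\alpha_n\big(u+\gamma f(x_n)\big)+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)y_n,\tag{2}$$
where $y_n=S_rx_n$, the operator $A$ is strongly positive, and $f$ is a contraction with $\gamma f=h'$. They obtained convergence to the solution of
$$\text{OP:}\qquad\min_{x\in\Omega}\ \tfrac\mu2\langle Ax,x\rangle+\tfrac12\|x-u\|^2-h(x),$$
provided that $S_r$ is firmly nonexpansive.

This proviso holds for $K=\frac12\|\cdot\|^2$. For other kernels, $S_r$ is adapted to the Bregman distance
$$D(p,x)=K(p)-K(x)-\langle K'(x),p-x\rangle,$$
while the rest of (2) is Euclidean. *What does (2) compute when the proviso is dropped?*

The Bregman versions of Halpern's method [4] known to us avoid this mismatch. They average in the dual variable,
$$K'(x_{n+1})=\alpha_nK'(u)+(1-\alpha_n)K'(y_n),$$
and converge to the *left* projection $\operatorname{argmin}_\Omega D(\cdot,u)$; see [5,6]. Ordinary averages suit the right Bregman nonexpansive operators of [7], which satisfy $D(Tx,p)\le D(x,p)$ at fixed points $p$. The resolvent $S_r$ satisfies this inequality with the arguments in the opposite order.

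Two special cases with a fixed weight have close relatives. If $\Theta=0$ and $\mu=\gamma=\beta_n=0$, a constant $\alpha_n$ gives an alternating minimization of the kind studied in [8]. For the entropy, mixing with $u$ corresponds to mutation in replicator dynamics, whose convergence in zero-sum games at a fixed mutation rate is proved in [9].

The answer to our question depends on the *drift* $G=I+\mu A-\gamma f$. Call $G$ *isotropic* if $G(x)=\kappa x+g_0$ for some $\kappa>0$ and $g_0\in H$. In that case $G(x)-u=\kappa(x-v)$ with $v=(u-g_0)/\kappa$, and the solution of OP is the metric projection $P_\Omega v$. We prove the following.

1. If $G$ is isotropic and $D(v,\cdot)$ is strongly convex, then $x_n$ converges strongly to the *right* projection $\operatorname{argmin}_\Omega D(v,\cdot)$ (Theorem 3.1).
2. If $G$ is isotropic, $H=\mathbb R^N$ and $K''$ is locally Lipschitz, then for almost every $u$ the iterates converge to a stationary point of $D(v,\cdot)$ on $\Omega$ (Theorem 4.1). Exceptional anchors can occur.
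3. If $G$ is not isotropic and $N\ge3$, convergence fails on an open set of anchors for suitable problems and kernels arbitrarily close to $\frac12\|\cdot\|^2$ (Theorem 4.2).

The first two statements assume that $\beta_n\equiv0$ or that $D(p,\cdot)$ is convex for all $p\in\Omega$. Without this assumption, the second still holds for every bounded sequence with a cluster point in $\Omega$. As an application, mixing a vanishing fraction of a positive data table into iterative proportional fitting makes it converge to the maximum likelihood table.

Working in $\mathbb R^N$ loses nothing relative to [3], where $K'$ is assumed weak-to-strong sequentially continuous. That assumption forces $\dim H<\infty$: for an orthonormal sequence $\{e_n\}$ it would give $\langle K'(e_n)-K'(0),e_n\rangle\to0$, contradicting strong convexity.

## 2. Preliminaries

Let $C\subset H$ be nonempty, closed and convex. A *kernel on $C$* is a function $K$, differentiable near $C$, such that for some $\sigma,\nu>0$ and all $x,y\in C$,
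$$\langle K'(x)-K'(y),x-y\rangle\ge\sigma\|x-y\|^2,\qquad\|K'(x)-K'(y)\|\le\nu\|x-y\|.$$
Then $\frac\sigma2\|p-x\|^2\le D(p,x)\le\frac\nu2\|p-x\|^2$ on $C$. We use the three-point identity
$$D(p,x)=D(p,z)+D(z,x)+\langle K'(z)-K'(x),p-z\rangle\tag{3}$$
and its consequence
$$D(p,z)-D(p,x)\le\langle K'(z)-K'(x),z-p\rangle.\tag{4}$$

A mapping $T:C\to C$ is called *admissible* if its fixed point set $\Omega$ is nonempty, closed and convex, and:

- **(T1)** there is $c>0$ such that $D(p,Tx)\le D(p,x)-c\|x-Tx\|^2$ for all $x\in C$ and $p\in\Omega$;
- **(T2)** if $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $w\in\Omega$.

For MEP we assume throughout that $\Omega\ne\emptyset$, that $\varphi$ is convex and lower semicontinuous, and that:

- **(H1)** $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y$;
- **(H2)** each $\Theta(\cdot,y)$ is concave and upper semicontinuous;
- **(H3)** each $\Theta(x,\cdot)$ is convex and lower semicontinuous.

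The following lemma is standard.

**Lemma 2.1.** *If $K$ is a kernel on $H$, then $S_r$ is admissible, and its fixed points are the solutions of MEP.*

**Proof.** Put $\Phi(x,z)=\Theta(x,z)+\varphi(z)-\varphi(x)$. This bifunction also satisfies (H1)–(H3). For such a bifunction and a coercive Legendre function $K$, problem (1) has exactly one solution [10, Lemmas 1 and 2]. Hence $S_rx=x$ exactly when $x$ solves MEP. The set $\Omega$ is closed and convex by (H2).

Let $y=S_rx$ and $p\in\Omega$. Then $\Phi(y,p)\le-\Phi(p,y)\le0$, so (1) gives $\langle K'(y)-K'(x),p-y\rangle\ge0$. By (3), condition (T1) holds with $c=\sigma/2$.

In the situation of (T2), we have $S_rx_n\rightharpoonup w$, and (1) gives $\liminf\Phi(S_rx_n,z)\ge0$ for every $z$. Since $\Phi(\cdot,z)$ is weakly upper semicontinuous, $\Phi(w,z)\ge0$. $\square$

**Lemma 2.2.** (See [11].) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

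**Lemma 2.3.** *Let $\Gamma:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz. For almost every $v$, every bounded subset of $\Gamma^{-1}(v)$ is finite.*

**Proof.** For each ball $B_j$ of radius $j\in\mathbb N$ about $0$, the area formula [12] gives
$$\int\#\big(B_j\cap\Gamma^{-1}(v)\big)\,dv=\int_{B_j}|\det\Gamma'|<\infty.\qquad\square$$

The next lemma explains why the arguments of $D$ get reversed. In the variable $K'(z)$, an ordinary step towards $v$ is an exact gradient step for an average of $D(v,\cdot)$.

**Lemma 2.4.** *Let $v,p,z\in C$ and $0<\tau\le\frac12$. Put $w=z+\tau(v-z)$ and $\psi=D(v,\cdot)$.*

(i) *We have $D(p,w)\le D(p,z)-\frac{\sigma\tau}4\|z-v\|^2+\frac{\nu^2\tau}\sigma\|v-p\|^2$.*

(ii) *If $\psi$ is convex on $C$, then*
$$D(p,w)\le D(p,z)-\tau\big(\psi(z)-\psi(p)\big)+M\tau^2,$$
*where $M$ is uniform for $v,p,z$ in a bounded set.*

**Proof.** (i) Since $w-p=-\frac{1-\tau}\tau(w-z)+(v-p)$, inequality (4) gives
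$$D(p,w)-D(p,z)\le-\tau(1-\tau)\sigma\|z-v\|^2+\tau\nu\|z-v\|\,\|v-p\|.$$
Now apply Young's inequality.

(ii) For $x\in C$ put $x_t=x+t(v-x)$ and
$$\Psi(x)=\int_0^\tau\frac{\psi(x_t)}{(1-t)^2}\,dt.$$
The function $\Psi$ is convex. The integrand is the $t$-derivative of $(K(v)-K(x_t))/(1-t)$, so
$$\Psi(x)=K(x)+\frac{\tau K(v)-K(x_\tau)}{1-\tau},\qquad\Psi'(z)=K'(z)-K'(w).$$
By (3) and convexity,
$$D(p,w)=D(p,z)+D(z,w)+\langle\Psi'(z),p-z\rangle\le D(p,z)+\tfrac\nu2\tau^2\|v-z\|^2+\Psi(p)-\Psi(z).$$
On bounded sets $\psi$ is Lipschitz, and so $\Psi=\tau\psi+O(\tau^2)$ there. $\square$

## 3. Iterative scheme and strong convergence

**Algorithm 3.1.** Let $K$ be a kernel on $C$ and let $T:C\to C$ be admissible, for instance $C=H$ and $T=S_r$. Let $\mu,\gamma\ge0$, let $A$ be bounded, linear and strongly positive, and let $f$ be a contraction on $H$. Assume that $G=I+\mu A-\gamma f$ is strongly monotone. Fix $\bar\beta<1$ and take
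$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0\le\beta_n\le\bar\beta.$$
Starting from $x_0\in C$, put $y_n=Tx_n$ and define $x_{n+1}$ by (2). If $C\ne H$, we require $\mu=\gamma=0$, $u\in C$ and $\alpha_n+\beta_n\le1$, so that the iterates stay in $C$.

We call such a sequence $\{x_n\}$ an *orbit*. The letter $M$ denotes constants independent of $n$. Put
$$z_n=\beta_nx_n+(1-\beta_n)y_n,\qquad d_n=\|x_n-y_n\|,\qquad c_1=(1-\bar\beta)c.$$
Then (2) becomes
$$x_{n+1}=z_n-\alpha_n\big(G(z_n)-u\big)+\xi_n,\qquad\|\xi_n\|\le M\alpha_nd_n,\tag{5}$$
where $\xi_n=\alpha_n[\gamma(f(x_n)-f(z_n))+(I+\mu A)(z_n-y_n)]$. Our condition on the relaxation step is:

- **(R)** either $\beta_n\equiv0$, or $D(p,\cdot)$ is convex on $C$ for every $p\in\Omega$.

The second alternative holds for quadratic kernels and for the entropy.

**Lemma 3.1.** *If $G$ is isotropic and (R) holds, then every orbit is bounded and $\liminf d_n=0$.*

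**Proof.** Fix $p\in\Omega$. Put $\tau_n=\kappa\alpha_n$ and $w_n=z_n+\tau_n(v-z_n)$, so that $x_{n+1}=w_n+\xi_n$. By (R) and (T1),
$$D(p,z_n)\le D(p,x_n)-c_1d_n^2.\tag{6}$$
By (4) and (5),
$$D(p,x_{n+1})-D(p,w_n)\le\nu\|\xi_n\|\,\|x_{n+1}-p\|\le\tfrac{c_1}2d_n^2+M\tau_n^2\|x_{n+1}-p\|^2.\tag{7}$$
Let $q_n=d_n^2+\|z_n-v\|^2$. Both $\|x_{n+1}-p\|^2$ and $D(p,x_n)$ are at most $M(1+q_n)$. Combining (6), (7) and Lemma 2.4(i), we get, for large $n$ and some $c_2>0$,
$$\begin{aligned}D(p,x_{n+1})&\le D(p,x_n)-\tfrac{c_1}4d_n^2-\tfrac\sigma8\tau_nq_n+M\tau_n\\&\le(1-c_2\tau_n)D(p,x_n)-\tfrac{c_1}4d_n^2+M'\tau_n.\end{aligned}$$
Induction shows that $D(p,x_n)$ is bounded. If $\liminf d_n>0$, the same inequality would give $D(p,x_n)\to-\infty$, which is impossible. $\square$

**Theorem 3.1.** *Let $G$ be isotropic, let (R) hold, and let $\psi=D(v,\cdot)$ be strongly convex on $C$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique solution $x^*$ of*
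$$\min_{x\in\Omega}D(v,x).$$

**Proof.** The minimizer exists and is unique because $\psi$ is continuous and strongly convex. Let $m>0$ be its modulus of strong convexity, and put $a_n=D(x^*,x_n)$.

**Step 1.** We derive a recursion for $a_n$. The orbit is bounded by Lemma 3.1. Hence (6), (7) and Lemma 2.4(ii) give, for large $n$,
$$a_{n+1}\le a_n-\tfrac{c_1}2d_n^2-\tau_n\big(\psi(z_n)-\psi(x^*)\big)+M\tau_n^2.$$
By strong convexity,
$$\psi(z_n)-\psi(x^*)\ge2\Big[\psi\Big(\frac{z_n+x^*}2\Big)-\psi(x^*)\Big]+\frac m4\|z_n-x^*\|^2.$$
Also $a_n\le\nu\|z_n-x^*\|^2+\nu d_n^2$. Once $m\tau_n\le c_1$, it follows that
$$a_{n+1}\le\Big(1-\frac{m\tau_n}{4\nu}\Big)a_n+\tau_nb_n,$$
where
$$b_n=2\Big[\psi(x^*)-\psi\Big(\frac{z_n+x^*}2\Big)\Big]+M\tau_n-\frac{c_1d_n^2}{4\tau_n}.$$

**Step 2.** We show that $\limsup b_n\le0$. Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it, $d_n^2\le M\tau_n\to0$. After a further extraction $x_n\rightharpoonup w$, and then $z_n\rightharpoonup w$. By (T2), $w\in\Omega$. Since $\psi$ is weakly lower semicontinuous and $(w+x^*)/2\in\Omega$, along this subsequence
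$$\liminf\psi\Big(\frac{z_n+x^*}2\Big)\ge\psi\Big(\frac{w+x^*}2\Big)\ge\psi(x^*).$$
This contradicts $b_n\ge\varepsilon$.

**Step 3.** Lemma 2.2 gives $a_n\to0$, so $x_n\to x^*$. By (T1), $y_n\to x^*$ as well. $\square$

**Remark 3.1.** The limit can be the minimizer over $\Omega$ of any strongly convex function $g$ that has a Lipschitz gradient and attains its global minimum at $v$. Normalize $g(v)=0$ and put
$$K(x)=\int_0^1g\big(v+t(x-v)\big)\,t^{-2}\,dt.$$
This is a kernel with the same constants as $g$, and
$$D(v,x)=\int_0^1\frac d{dt}\,\frac{g(v+t(x-v))}t\,dt=g(x).$$
In particular, the limit need not solve OP.

For an application, let $\mathcal P$ be the set of two-way tables of a fixed size with positive entries and total $1$. Prescribe positive row and column sums, each with total $1$. Let $T_1$ rescale the rows and $T_2$ the columns to these sums. Iterating $T_2T_1$ from an observed table $u$ minimizes $\sum x_{ij}\log(x_{ij}/u_{ij})$ under the marginal constraints [13]. The result is in general not the maximum likelihood table.

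**Corollary 3.1.** *Let $u,x_0\in\mathcal P$, and let $\{\alpha_n\}$ be as in Algorithm 3.1. Then the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_2T_1x_n$$
*converges to the table $x^*$ that maximizes $\sum u_{ij}\log x_{ij}$ among the tables with the prescribed sums.*

**Proof.** The product of the marginals is a positive feasible table, so $x^*$ exists, is unique and is positive. Let $K(x)=\sum x_{ij}\log x_{ij}$ and
$$C=\{x\in\mathcal P:D(x^*,x)\le\ell\},$$
with $\ell$ so large that $u,x_0\in C$. This is a compact convex set of positive tables. Thus $K$ is a kernel on $C$, and $D(u,\cdot)$ is strongly convex there.

For every $p\in\mathcal P$ with the prescribed sums, direct computation gives
$$D(p,x)=D(p,T_ix)+D(T_ix,x),\qquad i=1,2.$$
Hence each $T_i$ preserves $C$, the fixed points of $T=T_2T_1$ are the feasible tables in $C$, and (T1) holds with $c=\sigma/4$. Continuity gives (T2). Now apply Theorem 3.1 with $\mu=\gamma=\beta_n=0$. $\square$

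## 4. Generic convergence and its failure

In this section $C=H=\mathbb R^N$, and $K$ is a kernel with locally Lipschitz Hessian. Condition (R) is assumed only where stated. Put
$$F(x)=K''(x)\big(G(x)-u\big),\qquad\rho(x)=\min_{p\in\Omega}D(p,x).$$
Note that $\frac\sigma2\operatorname{dist}(x,\Omega)^2\le\rho(x)\le\frac\nu2\operatorname{dist}(x,\Omega)^2$. Moreover, $d_n\le M\operatorname{dist}(x_n,\Omega)$ by (T1).

**Lemma 4.1.** *Let $B$ be compact. The following statements hold with constants independent of the orbit and of $\{\alpha_n\}$, $\{\beta_n\}$.*

(i) *There are $\eta,M>0$ such that, whenever $x_n\in B$, $p\in\Omega$ and $\|x_n-p\|\le\eta$,*
$$D(p,x_{n+1})\le D(p,x_n)-\tfrac{c_1}4d_n^2-\alpha_n\langle F(x_n),x_n-p\rangle+M\alpha_n^2.\tag{8}$$

(ii) *For every sufficiently small $\varepsilon>0$ there is $\delta>0$ such that $x_n\in B$, $\rho(x_n)\le\varepsilon$ and $\alpha_n\le\delta$ imply $\rho(x_{n+1})\le\varepsilon$.*

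**Proof.** (i) The points $y_n,z_n,x_{n+1}$ lie in a fixed bounded set. Taylor expansion at $z_n$ gives
$$K'(z_n)-\beta_nK'(x_n)-(1-\beta_n)K'(y_n)=O(d_n^2).$$
Apply (4) with $z=z_n$ and with $x=x_n$ and $x=y_n$, and average with weights $\beta_n$ and $1-\beta_n$. Using (T1) and $\|z_n-p\|\le M\|x_n-p\|$, we get
$$D(p,z_n)\le D(p,x_n)-c_1d_n^2+Md_n^2\|x_n-p\|\le D(p,x_n)-\tfrac{c_1}2d_n^2$$
if $\eta$ is small. By (5),
$$K'(x_{n+1})-K'(z_n)=-\alpha_nF(x_n)+O(\alpha_nd_n+\alpha_n^2),\qquad x_{n+1}-x_n=O(d_n+\alpha_n).$$
Therefore (4) gives
$$D(p,x_{n+1})\le D(p,z_n)-\alpha_n\langle F(x_n),x_n-p\rangle+O(\alpha_nd_n+\alpha_n^2).$$
Young's inequality now yields (8).

(ii) Let $\varepsilon\le\sigma\eta^2/2$. Then (8) applies to the point $p$ attaining $\rho(x_n)$, so
$$\rho(x_{n+1})\le\rho(x_n)-\tfrac{c_1}4d_n^2+M\alpha_n.$$
If $\rho(x_n)\le\varepsilon/2$, the claim follows for small $\delta$. Otherwise, (T2) and compactness bound $d_n$ below by a positive constant depending only on $B$ and $\varepsilon$, and the claim follows again. $\square$

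A *trajectory* is a Lipschitz curve $X:[0,\infty)\to\Omega$ such that, for almost every $t$,
$$\langle K''(X)\dot X+F(X),X-p\rangle\le0,\quad\forall p\in\Omega.\tag{9}$$
This condition depends on $T$ only through $\Omega$. For an orbit, put $t_n=\sum_{j<n}\alpha_j$ and $x(t)=x_n$ for $t_n\le t<t_{n+1}$. The passage from orbits to trajectories, and the Lyapunov argument in Theorem 4.1, follow the ODE method of stochastic approximation [14].

**Lemma 4.2.** *Let $x^k$, $k=1,2,\dots$, be orbits contained in a compact set $B$, possibly with different parameter sequences. Suppose that*
$$\delta_k:=\sup_n\big(\alpha_n^k+\operatorname{dist}(x_n^k,\Omega)\big)\to0.$$
*Then a subsequence of $x^k(\cdot)$ converges locally uniformly to a trajectory.*

**Proof.** We suppress the index $k$ where possible. Fix $n$, let $p=P_\Omega x_n$, and put $R_m=\max_{n\le j\le m}\|x_j-p\|$. If $R_{m-1}\le\eta$ and $t_m-t_n\le1$, summing (8) gives
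$$\tfrac\sigma2R_m^2\le M\delta_k+M(t_m-t_n)R_m.$$
Hence
$$R_m\le L(t_m-t_n)+\sqrt{L\delta_k},\qquad L=2M/\sigma.\tag{10}$$
Let $t_*=\min\{1,\eta/(2L)\}$. For large $k$, induction on $m$ shows that $R_m\le\eta$ and (10) hold whenever $t_m-t_n\le t_*$. Thus
$$\|x^k(t)-x^k(s)\|\le L|t-s|+o(1)$$
uniformly for $|t-s|\le t_*/2$. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a Lipschitz curve $X$ in $\Omega$.

Let $X$ be differentiable at $s$, and let $p\in\Omega$ satisfy $\|X(s)-p\|<\eta$. For $t>s$ close to $s$, we may sum (8) and pass to the limit:
$$D(p,X(t))-D(p,X(s))\le-\int_s^t\langle F(X),X-p\rangle.$$
The gradient of $D(p,\cdot)$ at $x$ is $K''(x)(x-p)$. Dividing by $t-s$ and letting $t\downarrow s$ gives (9) for these $p$. Convexity of $\Omega$ extends it to all $p\in\Omega$. $\square$

A point $x\in\Omega$ is *stationary* for $\psi=D(v,\cdot)$ if $\langle K''(x)(x-v),p-x\rangle\ge0$ for all $p\in\Omega$.

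**Theorem 4.1.** *Let $K$ be a kernel on $\mathbb R^N$ with locally Lipschitz Hessian, and let $G$ be isotropic. For almost every $u$, every bounded orbit with a cluster point in $\Omega$ converges to a stationary point of $D(v,\cdot)$ on $\Omega$. If (R) holds, this applies to every orbit. The exceptional set of anchors depends only on $K$, $\Omega$ and $G$.*

**Proof.** Under (R), Lemma 3.1 and (T2) show that every orbit is bounded and has a cluster point in $\Omega$. We prove the remaining assertions in four steps.

**Step 1.** For almost every $u$, each bounded set contains only finitely many stationary points. Using Minty's parametrization of the normal cones of $\Omega$, define the locally Lipschitz mapping
$$\Gamma(w)=P_\Omega w+K''(P_\Omega w)^{-1}(w-P_\Omega w).$$
If $x$ is stationary, then $w=x+K''(x)(v-x)$ satisfies $P_\Omega w=x$ and $\Gamma(w)=v$. The claim follows from Lemma 2.3, since $u\mapsto v$ is an affine bijection.

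Fix such a $u$, and a bounded orbit with a cluster point in $\Omega$. Let $\Lambda$ be its set of cluster points. By Lemma 4.1(ii), $\rho(x_n)\to0$. Hence $\Lambda\subset\Omega$ and $x_{n+1}-x_n\to0$, and Lemma 4.2 applies to the tails of the orbit.

**Step 2.** The function $\psi$ is nonincreasing along trajectories. Here $F=\kappa\psi'$. Taking $p=X(t\pm s)$ in (9), dividing by $s$ and letting $s\downarrow0$, we get $\langle K''(X)\dot X+F(X),\dot X\rangle=0$. Therefore
$$\kappa\frac d{dt}\psi(X)\le-\sigma\|\dot X\|^2\quad\text{almost everywhere}.$$
In particular, if $\psi(X(1))\ge\psi(X(0))$, then $X$ is constant on $[0,1]$, and $X(0)$ is stationary by (9).

**Step 3.** The sequence $\psi(x_n)$ converges. Otherwise, by Step 1, we can choose
$$\liminf\psi(x_n)<\ell<\ell'<\limsup\psi(x_n)$$
so that no stationary point in $\Lambda$ has value $\ell$. There are indices $n_k<m_k$ with $n_k\to\infty$ such that
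$$\psi(x_{n_k})\le\ell,\qquad\psi(x_n)>\ell\quad(n_k<n\le m_k),\qquad\psi(x_{m_k})\ge\ell'.$$
A subsequence of the tails $x(t_{n_k}+\cdot)$ converges to a trajectory $X$ with $X(0)\in\Lambda$. Since $x_{n+1}-x_n\to0$, we have $\psi(X(0))=\ell$. By Step 2, $\psi(X)\le\ell$, so $t_{m_k}-t_{n_k}>1$ for large $k$. It follows that $\psi(X(1))\ge\ell$. Then $X(0)$ is stationary, contrary to the choice of $\ell$.

**Step 4.** Each $w\in\Lambda$ is the initial point of a trajectory obtained as a limit of tails. By Step 3, $\psi$ is constant along it, so $w$ is stationary. Thus $\Lambda$ is finite. A bounded sequence with finitely many cluster points and $x_{n+1}-x_n\to0$ converges. $\square$

**Example 4.1.** The words "almost every" cannot be removed, even for a $C^\infty$ kernel. Let $g(t)=e^{-1/t}\cos(1/t)$ for $t>0$ and $g(t)=0$ otherwise. For $0<a\le1$, the function
$$\frac{s^2}{2(1-t)}+\frac{t^2}2+a\,s\,g(t)$$
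agrees with $\frac12(s^2+t^2)$ to second order at the origin. Cutting off the difference, we obtain a smooth kernel $K$ on $\mathbb R^2$ equal to this function on a neighborhood of $0$ independent of $a$.

Take $\Theta=0$, $\varphi(s,t)=|t|$ and $r=1$. The condition $K'(x)-K'(S_1x)\in\partial\varphi(S_1x)$ shows that, near the origin,
$$S_1(s,t)=\Big(\frac s{1-t}+ag(t),\,0\Big).$$
Let $\mu=\gamma=\beta_n=0$, $u=(0,1)$, $x_0=0$ and $\alpha_n=1/\log(n+n_0)$. Then $y_n=(s_n,0)$, where
$$s_{n+1}=s_n+a\,\frac{\cos\log(n+n_0)}{n+n_0}.$$
Thus $s_n=a[\sin\log(n+n_0)-\sin\log n_0+O(1/n_0)]$, uniformly in $n$. For small $a$ and large $n_0$, the orbit stays where these formulas are valid, and it does not converge.

Every drift that is not isotropic produces a failure on an open set of anchors.

**Theorem 4.2.** *Let $N\ge3$, let $G$ not be isotropic, and let $\varepsilon_0>0$. There exist a $C^\infty$ kernel $K$ with $\sup\|K''-I\|<\varepsilon_0$, a two-dimensional elliptical disc $\Omega$, a closed annulus $Z\subset\Omega$ around its center, and a nonempty open set $U$ with the following property.*

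*For every MEP with solution set $\Omega$, every $r>0$ and every $u\in U$, there are $\delta>0$ and a nonempty open set $V$ such that each orbit of (2) with $x_0\in V$ and $\sup\alpha_n\le\delta$ satisfies $\operatorname{dist}(x_n,\Omega)\to0$ and does not converge. Its set of cluster points contains a curve that winds around $Z$ infinitely often.*

One such problem is $\Theta=0$, $\varphi=\operatorname{dist}(\cdot,\Omega)$.

**Proof.** **Step 1.** We find a point at which $G$ is differentiable and $J=G'$ is not a scalar matrix. By Rademacher's theorem, $G'$ exists almost everywhere. If it were scalar almost everywhere, each mollification $\tilde G$ would have Jacobian $\lambda(x)I$. Then $\partial_j\lambda=\partial_i\partial_j\tilde G_i=0$ for $i\ne j$, so $\lambda$ would be constant. Passing to the limit, and using strong monotonicity, we would find that $G$ is isotropic.

We measure positions from the point just found. Since $J$ is not scalar, there is an orthonormal basis $e_1,\dots,e_N$ in which $J_{12}\ne0$. Choose $q>0$ with $|q-1|<\varepsilon_0/2$ and
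$$\omega:=\tfrac12(qJ_{12}-J_{21})\ne0.$$
Put $Q=\operatorname{diag}(q,1,\dots,1)$, $Q_0=\operatorname{diag}(q,1)$ and $E=\operatorname{span}(e_1,e_2)$. The upper left $2\times2$ block of $QJ$ is $\Sigma+\omega R$, where $\Sigma$ is symmetric and $R(s_1,s_2)=(s_2,-s_1)$.

**Step 2.** We construct the kernel. Let
$$\Delta=\{s\in E:\langle Q_0s,s\rangle\le4\},\qquad b(s)=\tfrac14\big(\langle Q_0s,s\rangle-1\big)^2-\tfrac12\langle\Sigma s,s\rangle.$$
Take $\chi\in C_c^\infty(\mathbb R^N)$ equal to $1$ near $\Delta$, and put
$$k(x)=\chi(x)\langle x,e_3\rangle\,b(P_Ex),\qquad K(x)=\tfrac12\langle Qx,x\rangle+\varepsilon^3k(x/\varepsilon).$$
Then $K''(x)=Q+\varepsilon k''(x/\varepsilon)$. For small $\varepsilon>0$, therefore, $K$ is a kernel with $\sup\|K''-I\|<\varepsilon_0$. Let $\Omega=\varepsilon\Delta$, and let $U$ be the open ball of radius $\varepsilon^2$ about $G(0)-e_3$.

**Step 3.** We compute the trajectories. As $\varepsilon\to0$, uniformly for $s\in\Delta$ and $u\in U$,
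$$K''(\varepsilon s)=Q+\varepsilon\big(e_3\,b'(s)^{\mathsf T}+b'(s)\,e_3^{\mathsf T}\big),\qquad G(\varepsilon s)-u=e_3+\varepsilon Js+o(\varepsilon).$$
Since $b'(s)=(\langle Q_0s,s\rangle-1)Q_0s-\Sigma s$, it follows that
$$P_EK''(\varepsilon s)|_E=Q_0,\qquad P_EF(\varepsilon s)=\varepsilon\big[(\langle Q_0s,s\rangle-1)Q_0s+\omega Rs+o(1)\big].$$
In the relative interior of $\Omega$, condition (9) says that $P_E(K''(X)\dot X+F(X))=0$. In the coordinates $\zeta=Q_0^{1/2}X/\varepsilon$, this reads
$$\dot\zeta=(1-|\zeta|^2)\zeta-\omega q^{-1/2}R\zeta+o(1).$$
Let $Z=\{\frac12\le|\zeta|\le\frac32\}$ and $Z'=\{\frac34\le|\zeta|\le\frac54\}$. On $Z$, the radius $|\zeta|$ and the polar angle $\theta$ satisfy
$$\frac d{dt}|\zeta|=(1-|\zeta|^2)|\zeta|+o(1),\qquad\dot\theta=\omega q^{-1/2}+o(1).$$
Fix $\varepsilon$ so small that:

- the radial speed is at least $\frac14$ for $\frac12\le|\zeta|\le\frac34$;
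- the radial speed is at most $-\frac14$ for $\frac54\le|\zeta|\le\frac32$;
- $\dot\theta/(\omega q^{-1/2})\ge\frac12$ on $Z$.

Then every trajectory starting in $Z$ stays in $Z$, lies in $Z'$ at time $1$, and winds around infinitely often.

**Step 4.** We transfer this to orbits. Fix the problem, $r$ and $u\in U$, and let $B=\{x:\operatorname{dist}(x,\Omega)\le1\}$. Choose $\delta_0>0$ so that every point of $\Omega$ within distance $\delta_0$ of $Z'$ lies in $Z$.

There is $\delta_1\in(0,1)$ such that every orbit with $\sup\alpha_n\le\delta_1$ and $\sup\operatorname{dist}(x_n,\Omega)\le\delta_1$ satisfies, for all $m$,
$$\operatorname{dist}(x_m,Z')\le\delta_0\quad\Longrightarrow\quad\operatorname{dist}\big(x(t_m+1),Z'\big)\le\delta_0.\tag{11}$$
Otherwise, Lemma 4.2 applied to the offending tails would give a trajectory with $X(0)\in Z$ and $\operatorname{dist}(X(1),Z')\ge\delta_0$, contrary to Step 3.

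By Lemma 4.1(ii) and induction, there is a positive $\delta\le\min\{\delta_0,\delta_1\}$ such that $\operatorname{dist}(x_0,\Omega)<\delta$ and $\sup\alpha_n\le\delta$ imply $\operatorname{dist}(x_n,\Omega)\le\delta_1$ for all $n$. We may take $\delta_1$ so small that (8) applies throughout to the point $p$ attaining $\rho(x_n)$. Then
$$\rho(x_{n+1})\le\rho(x_n)-\tfrac{c_1}4d_n^2+M\alpha_n,$$
so $\liminf d_n=0$. Condition (T2) and Lemma 4.1(ii) now give $\operatorname{dist}(x_n,\Omega)\to0$.

Let $V=\{x:\operatorname{dist}(x,Z')<\delta\}$. If $x_0\in V$, then (11) shows that infinitely many iterates lie within $\delta_0$ of $Z'$. Hence the orbit has a cluster point in $Z$. By Lemma 4.2, this point starts a trajectory consisting of cluster points. By Step 3, that trajectory winds around $Z$ infinitely often. $\square$

Theorems 4.1 and 4.2 together give the following characterization.

**Corollary 4.1.** *Let $N\ge3$ and $\beta_n\equiv0$. The following are equivalent:*

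(i) *the drift $I+\mu A-\gamma f$ is isotropic;*

(ii) *for every $C^\infty$ kernel on $\mathbb R^N$ and every MEP as in Section 2, almost every $u$ has the property that all orbits of (2) converge.*

**Remark 4.1.** The full scheme of [3] replaces $y_n$ in (2) by $W_ny_n$, where $W_n$ is built from nonexpansive mappings $T_i$ and weights $\lambda_i\in(0,1)$. Without the proviso, it can diverge even for an isotropic drift and a quadratic kernel.

Let $K(x)=\frac12\langle Qx,x\rangle$ on $\mathbb R^2$, with $Q$ positive definite and not scalar. Choose $w\ne0$ that is not an eigenvector of $Q$, and let $a$ be the unit vector along $w+Q^{-1}w$. Take $\Theta=0$, $\varphi(x)=\frac12\langle w,x\rangle^2$ and $T_i=I-aa^{\mathsf T}$. Then $W_n=W=I-\lambda_1aa^{\mathsf T}$, and $S_r=I-c'Q^{-1}ww^{\mathsf T}$ for some $c'>0$. Consequently,
$$\det(I-WS_r)=c'\lambda_1\det[a,Q^{-1}w]\det[a,w]<0,$$
so $WS_r$ has a real eigenvalue greater than $1$. With $u=0$, $f=0$, $A=I$ and small $\alpha_n$, the sequence starting at a corresponding eigenvector is unbounded, although $0$ is a common solution.

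**Remark 4.2.** Theorem 3.1 needs no second derivative of $K$. Theorem 4.1 needs a locally Lipschitz Hessian, which is more than [3] assumes. We do not know how far this hypothesis can be weakened.
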